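# Certifying Membership Inference Security via Rolling Generalization Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalization gap is known to yield a membership inference attack (MIA). We prove a converse for models trained by noisy gradient descent. If the loss is convex and the validation set is refreshed $\log_2 K$ times during $K$ training steps, the resulting gaps bound the success of *every* white box attack. This holds in any dimension, on any data set, and whether or not training has converged. The bound is optimal up to a constant for every possible value of the gaps, and a version of it covers smooth non-convex losses. It also shows that the worst-case membership advantage against small-step noisy gradient descent on convex losses is a factor $\Theta(\log K)$ above that of the exponential mechanism, until it saturates.

---

Whoever trains a model on personal records must decide whether it is safe to release. The usual evidence is that some known attacks fail, which says nothing about the next attack. A guarantee computed from quantities already logged during training would be far more useful.

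The most familiar such quantity is the generalization gap. Bentley, Gibney, Hoppenworth, and Jha (2020) turn the gap into an attack. They show that it is optimal for an attacker who knows only accuracies, and they observe that shadow model attacks often do little better. Their theorem shows that a large gap is dangerous. Their experiments raise the harder question of whether a small gap is safe.

For arbitrary training procedures it is not, since a model can hide its data in its weights (Yeom et al. 2018). We show that for noisy gradient descent it is, provided the gap is measured on a rolling validation set.

### Related Work

Well-generalized models can be attacked (Long et al. 2018), and models with equal gaps can differ widely in vulnerability (Rahmani et al. 2026). For linear models, Dorseuil et al. (2026) describe the best loss-based attack through leverage and residuals. Privacy audits (Steinke, Nasr, and Jagielski 2023) give lower bounds on leakage.

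The closest upper bounds concern an exact sample from a Gibbs distribution. There the average Kullback–Leibler (KL) leakage is proportional to the gap (Wang, Lei, and Fienberg 2016; Aminian et al. 2021), and optimal attacks depend on the model through its losses (Sablayrolles et al. 2019). These arguments use the explicit Gibbs density, so they describe training only at equilibrium.

For finitely many steps, one approach adds up gradient differences over all steps (Negrea et al. 2019; Ye et al. 2023). Bounds that stop growing with time use strong convexity (Chourasia, Ye, and Shokri 2021) or a Lipschitz constant times a diameter (Altschuler and Talwar 2022). Harel et al. (2025) give a time-independent information bound in terms of the initial loss. None of these bounds is controlled by the gap.

We borrow two ideas. Lemma 1 is a discrete form of the variational inequality for convex gradient flows, and a static analogue appears in Bousquet and Elisseeff (2002). The steering argument in Lemma 2 comes from coupling by change of measure (Arnaudon, Thalmaier, and Wang 2006), amplification by iteration (Feldman et al. 2018), and shifted composition (Altschuler and Chewi 2024). Separately, Jagielski et al. (2023) remove records during training to study forgetting. Our contribution is to bound the cost of steering by generalization gaps, one time scale at a time.

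### Results

The main result is Theorem 1. Suppose a convex loss is trained for $K$ steps at inverse temperature $\beta$, and $n$ records are used throughout. Then every attack has advantage at most

$$\sqrt{\frac{\beta}{n}\,(\bar g_0+\dots+\bar g_{J-1})},\qquad J=\lceil\log_2(K+1)\rceil .$$

Here $\bar g_j$ is the average gap in the $j$-th phase of training, plus an explicit step size correction. To our knowledge, this is the first general bound on the optimal white box attack in terms of generalization gaps that holds away from equilibrium.

Theorem 2 treats worst-case records and unmodified training. It bounds leakage through the sensitivity of the *loss*, and needs neither a bounded domain nor strong convexity.

Theorem 3 shows that both advantage bounds are tight, and that the displayed bound fails if the validation set is never refreshed.

## Background

### Attack Setting

Let $D$ be any finite data set and let $\ell(\theta,z)$ be a loss, with $\theta\in\mathbb R^p$. Fix a step size $\eta>0$ and constants $\lambda\ge0$ and $0<L\le1/\eta$.

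Call a differentiable function $F$ *regular* if both $F+\frac\lambda2|\cdot|^2$ and $\frac L2|\cdot|^2-F$ are convex. We assume that every $\ell(\cdot,z)$ is regular. The *convex case* is $\lambda=0$.

Training starts from a point $\theta_0$ in a closed convex set $\Theta$, which may be all of $\mathbb R^p$. Each step has the form

$$\theta_{k+1}=\Pi\big(\theta_k-\eta\nabla F_k(\theta_k)+\sigma\xi_k\big).\tag{1}$$

Here $F_k$ is the average loss on a batch, $\Pi$ is projection onto $\Theta$, and the $\xi_k$ are independent standard Gaussian vectors. We write

$$\beta=2\eta/\sigma^2,\qquad \rho=1+\eta\lambda .$$

The training set is a random fraction $q$ of $D$. The attacker receives $\theta_K$ and a uniformly random $z\in D$, and must decide whether $z$ is in the training set. The attacker knows $D$, $\theta_0$, and the algorithm, and has unlimited computation.

### Assessment of MIAs

Let $P^z_{\rm in}$ and $P^z_{\rm out}$ be the laws of $\theta_K$ given that $z$ is, or is not, in the training set. The largest possible difference between the true and false positive rates is

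$$\mathrm{Adv}=\mathbb E_z\,\mathrm{TV}(P^z_{\rm in},P^z_{\rm out}),$$

where TV is total variation distance.

The accuracy of an attack is $q\,\mathrm{TPR}+(1-q)(1-\mathrm{FPR})$, which is at most

$$\max\{q,1-q\}+\min\{q,1-q\}\,\mathrm{Adv}.$$

The first term is the accuracy of always reporting the more common answer. We will use Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$.

## Rolling Gap Certificate (RGC)

We use the following notation.

- Times $0=t_0<\dots<t_J=K$ divide training into phases. Phase $j$ consists of the $N_j=t_{j+1}-t_j$ steps with $t_j\le k<t_{j+1}$. We set $N_J=1$.
- The set $D$ is split uniformly at random into nonempty groups $V_0,\dots,V_J$ of prescribed sizes. The training set is $D\setminus V_0$.
- Phase $j$ trains on $A_j=V_{j+1}\cup\dots\cup V_J$, which has size $n_j$. It uses independent uniform batches of size $m_j\le n_j$ and validates on $V_j$.

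Thus $V_0$ is an ordinary test set, and each later validation set has just been retired from training.

For $k$ in phase $j$, choose $c\in V_j$ and $z\in A_j$ uniformly and define

$$g_k=\mathbb E[\ell(\theta_k,c)-\ell(\theta_k,z)],\qquad v_k=\mathbb E|\nabla\ell(\theta_k,c)-\nabla\ell(\theta_k,z)|^2 .$$

The corrected gap and its weight are

$$\hat g_k=\rho g_k+\frac{\eta v_k}{2m_j},\qquad w_k=\frac{\rho^{2(t_{j+1}-1-k)}}{S_{j+1}},\qquad\text{where}\quad S_j=\sum_{i=0}^{N_j-1}\rho^{-2i}.$$

> **Algorithm 1: Rolling Gap Certificate**
>
> **Input:** data set $D$, phase times, group sizes, batch sizes.
>
> 1. Split $D$ at random into $V_0,\dots,V_J$.
> 2. For $j=0,\dots,J-1$, perform $N_j$ steps of (1) on $A_j$, logging the metrics above on $V_j$ and $A_j$.
> 3. Release $\theta_K$. The certificate for this procedure is
>
> $$\Gamma=\sum_{j<J}\Gamma_j,\qquad \Gamma_j=\frac{\beta}{n_j}\sum_{k\text{ in phase }j}w_k\hat g_k .$$

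The logs are not released. One run gives an unbiased estimate of $\Gamma$, and repeated runs on the same $D$ refine it.

We first show that, in the convex case and up to a step size term, two runs can move apart only by opening a gap in their losses.

**Lemma 1.** *Let $F,F'$ be regular and let $f=F-F'$. For all $\theta,\theta'$,*

$$\begin{aligned}\big|\theta-\eta\nabla F(\theta)-\theta'+\eta\nabla F'(\theta')\big|^2\le{}&\rho^2|\theta-\theta'|^2+2\eta\rho\,\big(f(\theta')-f(\theta)\big)\\&+\eta^2|\nabla f(\theta)|^2+\eta^2|\nabla f(\theta')|^2 .\end{aligned}$$

*In particular, a gradient step on a regular function is $\rho$-Lipschitz.*

*Proof.* First let $\lambda=0$. A convex function with $(1/\eta)$-Lipschitz gradient satisfies

$$F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle\ge\tfrac\eta2|\nabla F(\theta)-\nabla F(\theta')|^2\tag{2}$$

(Nesterov 2004, Theorem 2.1.5). Add the same inequality for $F'$ with the two points exchanged. With $a=\nabla F(\theta)-\nabla F'(\theta')$, this gives

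$$f(\theta')-f(\theta)+\langle a,\theta-\theta'\rangle\ge\tfrac\eta2\big(|a-\nabla f(\theta')|^2+|a-\nabla f(\theta)|^2\big).$$

Apply $|a-b|^2\ge\frac12|a|^2-|b|^2$ to both terms on the right. Substituting into the expansion of $|\theta-\theta'-\eta a|^2$ proves the claim.

For general $\lambda$, put $\tilde F=F+\frac\lambda2|\cdot|^2$ and define $\tilde F'$ likewise. Then

$$\theta-\eta\nabla F(\theta)=\rho\big(\theta-\tfrac\eta\rho\nabla\tilde F(\theta)\big),\qquad \tfrac\eta\rho(L+\lambda)\le1,\qquad \tilde F-\tilde F'=f.$$

Apply the convex case with step size $\eta/\rho$ and multiply by $\rho^2$. ∎

Next we hide the distance created in each phase inside the noise of the following phase.

Fix regular objectives $F_k,F_k'$ for $k<K$, and put $f_k=F_k-F_k'$. Let $\theta^j$ be the run of (1) that uses $F_k$ for $k<t_j$ and $F'_k$ afterwards. All these runs share the same noise. For $k$ in phase $j$, define

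$$e_k=2\eta\rho\big(f_k(\theta^j_k)-f_k(\theta^J_k)\big)+\eta^2|\nabla f_k(\theta^j_k)|^2+\eta^2|\nabla f_k(\theta^J_k)|^2,$$

$$E_j=\frac1{2\sigma^2}\sum_{k\text{ in phase }j}w_ke_k .$$

**Lemma 2.** *Every $E_j$ is nonnegative, and the laws of the final iterates satisfy*

$$\mathrm{KL}(\theta^J_K\,\|\,\theta^0_K)\le\mathbb E\sum_jE_j .$$

*If $\sum_jE_j\le C$ always, then their Rényi divergence of order $\alpha>1$ is at most $\alpha C$.*

*Proof.* Let $Z^j_k$ be the iterate $\theta^j_k$ before projection, and set

$$\delta_j=\big|Z^{j+1}_{t_{j+1}}-Z^j_{t_{j+1}}\big| .$$

Runs $j$ and $j+1$ agree up to time $t_j$, and runs $j+1$ and $J$ agree up to time $t_{j+1}$. Projection does not increase distances. Iterating Lemma 1 through phase $j$ therefore gives

$$\delta_j^2\le2\sigma^2S_{j+1}E_j .\tag{3}$$

In particular, $E_j\ge0$.

We now construct a steered run

$$Y_0=\theta_0,\qquad Y_{k+1}=\Pi Y_k-\eta\nabla F'_k(\Pi Y_k)+\sigma\xi_k+u_k$$

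that ends at $Z^J_K$. Set $u_k=0$ for $k<t_1-1$. Divide the remaining steps into stages, where stage $j$ consists of the $N_{j+1}$ steps beginning at $k=t_{j+1}-1$. We maintain the invariant that $Y=Z^j$ when stage $j$ begins. It holds for $j=0$.

Without steering, the first step of stage $j$ would leave $Y$ at distance $\delta_j$ from $Z^{j+1}$. In each later step of the stage, both $Y$ and $Z^{j+1}$ use $F_k'$, so their distance grows by a factor of at most $\rho$ before steering.

At step $i=0,\dots,N_{j+1}-1$ of the stage, let $u_k$ move $Y$ toward $Z^{j+1}$ by $\delta_j\rho^{-i}/S_{j+1}$, or all the way if it is closer than that. By induction, the remaining distance is at most

$$\rho^i\delta_j\Big(1-\frac1{S_{j+1}}\sum_{l=0}^i\rho^{-2l}\Big).$$

This vanishes at the end of the stage, which restores the invariant. Hence $Y_K=Z^J_K$, and by (3),

$$\sum_k|u_k|^2\le\sum_j\frac{\delta_j^2}{S_{j+1}}\le2\sigma^2\sum_jE_j .\tag{4}$$

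The current noise cancels in every difference used to define $u_k$, so $u_k$ depends only on $\xi_0,\dots,\xi_{k-1}$. Put $\zeta_k=\xi_k+u_k/\sigma$. The earlier $\zeta$'s determine the earlier $\xi$'s. Conditionally on them, $\zeta_k$ therefore has law $N(u_k/\sigma,I)$.

By the chain rule, the KL divergence of $(\zeta_k)$ from independent standard noise is $\mathbb E\sum_k|u_k|^2/(2\sigma^2)$. Feeding $(\zeta_k)$ to run $0$ produces $\theta_K^J$. Data processing and (4) now give the KL bound.

The density of $(\zeta_k)$ relative to standard noise is

$$\exp\sum_k\Big(\frac{\langle u_k,\zeta_k\rangle}{\sigma}-\frac{|u_k|^2}{2\sigma^2}\Big).$$

Its $\alpha$-th power is a mean-one exponential martingale times $\exp\big(\alpha(\alpha-1)\sum_k|u_k|^2/(2\sigma^2)\big)$. By (4), the last factor is at most $e^{\alpha(\alpha-1)C}$. Data processing gives the Rényi bound. ∎

Lemma 2 involves many different runs. The rolling validation set makes each of them a copy of Algorithm 1, so all the terms become metrics of a single procedure.

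**Theorem 1.** *For every data set and every regular loss, each $\Gamma_j$ is nonnegative, and Algorithm 1 satisfies*

$$\mathbb E_z\,\mathrm{KL}(P^z_{\rm in}\,\|\,P^z_{\rm out})\le\Gamma .$$

*Consequently $\mathrm{Adv}\le\sqrt{\Gamma/2}$, and no attack has accuracy above*

$$\max\{q,1-q\}+\min\{q,1-q\}\sqrt{\Gamma/2}.$$

*Proof.* Fix $r\in\{1,\dots,J\}$. Draw the split, a uniform $z\in V_r$, and uniform representatives $c_i\in V_i$ for $i<r$.

For $0\le j\le r$, form a new split $\mathcal P^j$ by moving $z$ to $V_j$ and moving $c_i$ to $V_{i+1}$ for $j\le i<r$. Thus $\mathcal P^r$ is the original split. These moves only permute the representatives. Hence each $\mathcal P^j$ is uniformly distributed, and each representative is uniform within its new group.

Under $\mathcal P^j$, phase $i$ trains on $(A_i\setminus\{z\})\cup\{c_i\}$ if $j\le i<r$, and on $A_i$ otherwise.

For $k$ in phase $i$, draw a batch $B_k\subseteq A_i$ and let $F_k$ be its average loss. If $i<r$, obtain $F'_k$ by replacing $z$ with $c_i$ in the batch, so that

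$$f_k=\frac{\mathbf 1[z\in B_k]}{m_i}\big(\ell(\cdot,z)-\ell(\cdot,c_i)\big).$$

If $i\ge r$, set $F_k'=F_k$. The run $\theta^j$ of Lemma 2 is then exactly Algorithm 1 on the split $\mathcal P^{\min(j,r)}$.

Now let $k$ lie in a phase $j<r$. In run $j$, the record $z$ is a uniform validation record and $c_j$ is in use for training. In run $J$ their roles are exchanged. Up to time $k$, the algorithm depends on $V_{j+1},\dots,V_J$ only through their union, so a uniform member of any one of these groups acts as a uniform member of the union. Therefore

$$\mathbb E[\ell(\theta^j_k,z)-\ell(\theta^j_k,c_j)]=\mathbb E[\ell(\theta^J_k,c_j)-\ell(\theta^J_k,z)]=g_k .$$

For the same reason, the squared difference of the two gradients has mean $v_k$ in both runs.

The event $z\in B_k$ has probability $m_j/n_j$ and is independent of these quantities. It follows that

$$\mathbb Ee_k=\frac{4\eta\rho g_k}{n_j}+\frac{2\eta^2v_k}{m_jn_j}=\frac{4\eta}{n_j}\hat g_k .$$

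Thus $\mathbb EE_j=\Gamma_j$ for $j<r$, while $E_j=0$ for $j\ge r$. Taking $r=J$ shows that every $\Gamma_j$ is nonnegative.

Let $P_r^z$ be the law of $\theta_K$ given $z\in V_r$. Apply Lemma 2 conditionally on the split, the representatives, and the batches. Joint convexity of KL gives

$$\mathbb E_z\,\mathrm{KL}(P^z_r\,\|\,P^z_{\rm out})\le\sum_{j<r}\Gamma_j\le\Gamma .$$

Finally, $P^z_{\rm in}=\sum_{r\ge1}(|V_r|/n_0)P^z_r$, so the same bound holds for $P^z_{\rm in}$. Pinsker's and Jensen's inequalities finish the proof. ∎

### Metrics – Upper Bounds on MIA Vulnerability

If the loss is nonnegative on $\mathbb R^p$, then $|\nabla\ell|^2\le2L\ell$. The correction in $\hat g_k$ then satisfies

$$\frac{\eta v_k}{2m_j}\le\frac{2\eta L}{m_j}\,\big(\text{expected training loss}+\text{expected validation loss}\big).$$

The two loss curves alone therefore give a certificate. Three choices of phases are useful.

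**Case 1: convex loss, fixed validation set.** With $J=1$, all weights equal one, and

$$\mathrm{Adv}^2\le\frac{\eta}{n_0\sigma^2}\sum_{k<K}\hat g_k .$$

Up to the correction, $\eta\sum_k\hat g_k$ is the area between the test and training curves. The proof uses only the last noise vector. This case therefore also covers ordinary stochastic gradient descent followed by one Gaussian perturbation.

**Case 2: convex loss, halving schedule.** Counting back from the end of training, take phases of lengths $1,2,4,\dots$, shortening the earliest if necessary. Then $J=\lceil\log_2(K+1)\rceil$ and $N_j\le2N_{j+1}$. Let $\bar g_j$ be the average of $\hat g_k$ over phase $j$, and let $n=|V_J|$. We obtain

$$\Gamma\le\frac{2\beta}{n}\sum_{j<J}\bar g_j .\tag{5}$$

**Case 3: non-convex loss.** Cap the phase lengths of Case 2 at $\max\{1,\lfloor1/(\eta\lambda)\rfloor\}$. There are then $O(1+\eta\lambda K+\log K)$ phases, and $w_kN_{j+1}\in[1,e^4]$ for $k$ in phase $j$.

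For example, take a one-hidden-layer network of width $M$ with logistic loss, unit inputs, and fixed output weights $\pm M^{-1/2}$. If the first two derivatives of the activation are bounded by one, we may take $\lambda=M^{-1/2}$. Logarithmically many phases then suffice once $M\ge(\eta K)^2$.

### Comparison of the RGC to Earlier Bounds

For an exact Gibbs sample with gap $g$, the average KL divergence between neighboring training sets is $(\beta/n)g$. Inequality (5) has the same form at every finite time, with one gap for each time scale.

The full batch bound of Altschuler and Talwar has a Lipschitz constant times a diameter in place of $\sum_j\bar g_j$. At the Bayesian temperature $\beta=n$, that bound does not tend to zero with $n$. The following corollary shows that ours can.

**Corollary 1.** *Let $\ell(\theta,z)=\ell_z(\langle\theta,x_z\rangle)$ be convex, regular, and twice differentiable, with features spanning a space of dimension $d\ge1$. Suppose $|\ell_z'|\le1$ and $\ell_z''\ge\mu>0$ at all predictions made by $\theta\in\Theta$. With full batches, $\eta L\le1/2$, and the halving schedule,*

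$$\mathrm{Adv}\le\frac1n\sqrt{\frac{10\,\beta\,d\,J}{\mu}} .$$

*Proof.* Combine Theorem 1 and (5) with Claim 1 of Appendix A. ∎

For logistic regression with bounded logits and $\beta=n$, this is $O(\sqrt{dJ/n})$, however ill-conditioned the features are.

## Expanding the Certificate Beyond the Average Record

### Categorical Rolling Gap Certificate

Bentley et al. sharpen their attack by using a separate gap for each category of records. The certificate can be refined in the same way.

Fix categories in advance. Split each one separately at random, with prescribed nonzero counts in every group. For a category $C$, define $\Gamma(C)$ by drawing $c$ from $V_j\cap C$ and $z$ from $A_j\cap C$ in the definitions of $g_k$ and $v_k$.

**Corollary 2.** *Every attack on a uniformly random record of $C$ has advantage at most $\sqrt{\Gamma(C)/2}$.*

*Proof.* Choose all representatives from $C$ in the proof of Theorem 1. Permuting them preserves the law of the split, and the rest of the proof is unchanged. ∎

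### Worst-Case Records

We now retire no records and compare two fixed convex regular objectives $F$ and $F'$. For neighboring training sets of size $n$, their difference is $f=(\ell(\cdot,z)-\ell(\cdot,z'))/n$. Define

$$\Delta=\sup_\Theta f-\inf_\Theta f,\qquad \varepsilon=\beta\Delta,\qquad s=\frac\eta\sigma\sup_\Theta|\nabla f| ,$$

and assume $0<\Delta<\infty$.

The exponential mechanism samples from a density proportional to $e^{-\beta F}$. When these densities exist, it is $\varepsilon$-differentially private for this pair (McSherry and Talwar 2007), so its advantage is $O(\varepsilon)$. The quantity $s$ measures the leakage of a single step. It tends to zero with $\eta$ when $\beta$ is fixed and $\nabla f$ is bounded.

Let $\theta_k,\theta_k'$ be the runs on $F,F'$ from a common starting point. Taking suprema over starting points and $0\le k\le K$, define

$$T=\sup\mathrm{TV}(\theta_k,\theta_k'),\qquad G=\sup\frac{\mathbb E[f(\theta'_k)-f(\theta_k)]}{\Delta}.$$

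Here $T$ is the best white box advantage. The quantity $G$ is the best advantage of the gap attack that reports $F'$ with probability $(f(\theta)-\inf_\Theta f)/\Delta$.

**Theorem 2.** *With $J=\lceil\log_2(K+1)\rceil$,*

$$G\le T\le\sqrt{J\,(\varepsilon G/2+s^2)},\qquad\text{and hence}\qquad T\le\frac{\varepsilon J}{2}+s\sqrt J .$$

*Moreover, the Rényi divergence of order $\alpha>1$ between $\theta_K$ and $\theta'_K$ is at most $\alpha J(\varepsilon+2s^2)$.*

*Proof.* The gap attack is a test, so $0\le G\le T$.

Fix a starting point and a horizon of at most $K$ steps. Apply Lemma 2 with the halving schedule, whose weights sum to at most $2J$. During phase $j$, the runs $\theta^J$ and $\theta^j$ follow $F$ and $F'$ from their common position at time $t_j$. Conditioning on that position gives

$$\mathbb Ee_k\le2\eta\Delta G+2\sigma^2s^2 .$$

The KL divergence is therefore at most $J(\varepsilon G+2s^2)$. Pinsker's inequality gives the first upper bound on $T$. Substituting $G\le T$ and solving the quadratic inequality gives the second.

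Finally, $e_k\le2\eta\Delta+2\sigma^2s^2$ always holds, so the Rényi bound follows from the last part of Lemma 2. ∎

For example, the smoothed geometric median loss $\sqrt{1+|\theta-z|^2}$ with $|z|\le R$ has $\Delta\le4R/n$ on all of $\mathbb R^p$. The theorem applies although the domain is unbounded and the loss is not strongly convex.

## Evaluation on Hard Instances

### Setup

In this section the losses are convex, $L=1/\eta$, there is no projection, and training uses full batches from the origin. Measuring parameters in units of $\sigma$ and losses in units of $\sigma^2/\eta$ preserves $\Gamma$, $\varepsilon$, and $s$. We may therefore assume $\eta=\sigma=1$ and $\beta=2$ in the proofs.

Our constructions use a different convex loss $W_{k,z}$ at each step $k$. Claim 2 of Appendix A shows that a single fixed convex loss can imitate any such sequence arbitrarily well.

We say that a coordinate $x$ is *pinned* at a step if every loss contains the term $x^2/2$ and does not otherwise depend on $x$. Such a step replaces $x$ by fresh noise.

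### Results

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.**

*(a) The certificate is optimal for all values of the metrics. Let $K=2^J-1$, use the halving schedule, and assume $|V_J|\ge n_0/2$. Prescribe any nonnegative $\bar g_0,\dots,\bar g_{J-1}$, and let $\Gamma$ be the resulting certificate. There is a sequence of convex regular losses whose phase averages converge to these values and for which*

$$\liminf\mathrm{Adv}\ge\Phi\big(\sqrt{\Gamma/24}\big)-\tfrac12=\Omega\big(\min\{1,\sqrt\Gamma\}\big).$$

*(b) A fixed validation set does not suffice for (5). With $J=1$, there are convex regular losses, along a sequence $K\to\infty$, such that $\mathrm{Adv}\to1$ while*

$$\frac\beta{n_0}\max_k\Big(|g_k|+\frac{\eta v_k}{2n_0}\Big)=O(K^{-1/4}).$$

*(c) The logarithm in Theorem 2 is necessary. For every $K\ge4$ and $\varepsilon>0$, there are convex regular $F,F'$ with $\beta\Delta\le\varepsilon$ and $s=O(\varepsilon/\sqrt{\log K})$ such that*

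$$\mathrm{TV}(\theta_K,\theta_K')=\Omega\big(\min\{1,\varepsilon\log K\}\big).$$

*Proof of (a).* Give each record $z$ its own coordinates $x_{z,0},\dots,x_{z,J-1}$. For constants $a_j\ge0$, use the following loss during phase $j$:

$$W_{k,z}(x)=\frac12\sum_{z'}\sum_{i>j}x_{z',i}^2-n_ja_jx_{z,j}.$$

The coordinate $x_{z,j}$ is pinned before phase $j$. During that phase it drifts by $a_j$ per step if $z\in A_j$. Afterwards it receives only noise. Hence

$$g_k=n_ja_j^2(k-t_j),\qquad v_k=2n_j^2a_j^2,\qquad \bar g_j=n_ja_j^2(N_j+1)/2 .$$

Choose the $a_j$ to produce the prescribed averages. Then

$$\Gamma=\sum_j\frac{a_j^2N_j(N_j+1)}{N_{j+1}}\le3\sum_ja_j^2N_j .$$

Given $z\in V_r$, the final coordinates $x_{z,j}$ are independent Gaussians. Their means are $N_ja_j\mathbf 1[j<r]$. Their variances do not depend on $r$ and are at most $K-t_j+1=2N_j$.

After standardization, the squared distance between the means for $r=J$ and $r=0$ is at least $\sum_ja_j^2N_j/2\ge\Gamma/6$. The likelihood ratio test between these two cases therefore has advantage at least $2\Phi(\sqrt{\Gamma/24})-1$.

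This test is increasing in every coordinate, so its advantage on each intermediate group is nonnegative. At least half of the training set lies in $V_J$, which proves (a). ∎

*Proof of (b).* Let $K=P^2+P$ and $R=P^{3/4}$. Define a path $b_0,\dots,b_K$ in the plane. It goes from the origin to $(R,0)$ in $P^2$ equal steps, and then along a quarter circle to $(0,R)$ in $P$ equal steps.

Give each record a pair of coordinates $x_z\in\mathbb R^2$ and use

$$W_{k,z}(x)=\frac{\mathbf 1[k<P^2]}2\sum_{z'}x_{z',2}^2-n_0\langle b_{k+1}-b_k,x_z\rangle .$$

At time $k$, the mean of $x_z$ is $b_k$ for a member and zero for a non-member. Thus

$$|g_k|+\frac{v_k}{2n_0}=n_0\big(|\langle b_{k+1}-b_k,b_k\rangle|+|b_{k+1}-b_k|^2\big)\le\frac{4n_0R^2}{P^2}=\frac{4n_0}{\sqrt P}.$$

The final second coordinate has variance $P+1$, and membership shifts its mean by $P^{3/4}$. Thresholding it gives an advantage that tends to one. ∎

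*Proof of (c).* Use coordinates $x(0),\dots,x(K-1)$, and put $H=\sum_{a=1}^K1/a$, so that $H\ge2$. For $0\le k\le K$, define vectors $b_k$ by

$$b_k(i)=\frac1{(k-i)\sqrt H}\quad(i<k),\qquad b_k(i)=0\quad(i\ge k).$$

Their inner products are nonnegative, $|b_k|^2\le2/H$, and

$$\sum_{l<k}\langle b_l,b_k\rangle=\frac1H\sum_{1\le a<a'\le k}\frac1{aa'} .\tag{6}$$

This sum is always at most $H/2$. For $k=K$ it is at least $(H^2-\pi^2/6)/(2H)\ge H/4$.

Let $\phi(t)=\sqrt{1+t^2}$ and $0<\tau\le1/2$. Define two sequences of objectives,

$$W^\pm_k(x)=\frac12\sum_{i\ge k}x(i)^2+\tau\,\phi\big(\langle b_k,x\rangle\mp1\big).$$

The two terms involve disjoint coordinates, so the Hessians lie between $0$ and $I$. Also $|W^+_k-W^-_k|\le2\tau$. Hence $\beta\Delta\le8\tau$ and $s=O(\tau/\sqrt H)$.

Let $X^\pm$ be the two runs, and let $Y$ be the run with $\tau=0$, all with the same noise. The coordinates of $Y_k$ are independent, and $Y_k(i)$ has variance $k-i$ for $i<k$. Therefore $U_k=\langle b_k,Y_k\rangle$ is a centered Gaussian with variance at most one.

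No coordinate in the support of $b_l$ is pinned at step $l$ or later, so

$$X^\pm_k=Y_k-\tau\sum_{l<k}\phi'\big(\langle b_l,X^\pm_l\rangle\mp1\big)\,b_l .$$

Since $|\phi'|\le1$, equation (6) gives $|\langle b_k,X_k^\pm\rangle-U_k|\le\tau H$.

Put $\psi(t)=\phi'(t+1)-\phi'(t-1)$, which is positive. Both $\phi''$ and $\tanh''$ are bounded. Taylor's theorem and (6) therefore give, for every value of the noise,

$$\tanh\langle b_K,X^+_K\rangle-\tanh\langle b_K,X^-_K\rangle=\tau\sum_{l<K}\langle b_l,b_K\rangle\tanh'(U_K)\,\psi(U_l)+O(\tau^2H^2),$$

with an absolute implied constant.

With probability at least $0.9$, both $U_K$ and $U_l$ lie in $[-2,2]$. Hence $\mathbb E[\tanh'(U_K)\psi(U_l)]\ge c_0$ for an absolute constant $c_0>0$. Taking expectations,

$$2\,\mathrm{TV}(X^+_K,X^-_K)\ge c_0\tau H/4-O(\tau^2H^2).$$

Choose $\tau=\min\{\varepsilon/8,\,c_1/H\}$ for a sufficiently small absolute constant $c_1$. Since $H\ge\ln K$, part (c) follows. ∎

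## Conclusion

For convex models trained by noisy gradient descent, logarithmically many generalization gaps bound every membership inference attack. Among all such models with given gaps, the largest possible advantage is $\Theta(\min\{1,\sqrt\Gamma\})$. The same argument shows that, for small steps, stopping before equilibrium can multiply the worst-case advantage by a factor of order $\log K$, and by no more.

These guarantees require Gaussian noise, at least in the final step. The gaps are expectations, so a numerical certificate must also account for estimation error. For strongly non-convex losses, the number of phases grows with the length of training.

## Appendix A

**Claim 1.** *Under the assumptions of Corollary 1, $\bar g_j\le10d/(\mu n_j)$.*

*Proof.* Use the coupling of Theorem 1 with $r=J$. For $k$ in phase $j$, put

$$A^+=A_j\cup\{c_j\},\qquad Q_k=\sum_{u\in A^+}\langle x_u,\theta^J_k-\theta^j_k\rangle^2 .$$

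For $\theta,\theta'\in\Theta$, the left side of (2) has two lower bounds. One is $|\nabla F(\theta)-\nabla F(\theta')|^2/(2L)$. The other is $\mu/2$ times the batch average of $\langle x_u,\theta-\theta'\rangle^2$.

Average these two bounds. Since $\eta L\le1/2$, inequality (2) holds with an extra $\mu/4$ times that batch average on its right side. The two batches together cover $A^+$. Hence the bound of Lemma 1 improves by $\eta\mu Q_k/(2n_j)$.

Sum over the phase and take expectations. The distance starts at zero and ends nonnegative, and $\mathbb Ee_k=4\eta\hat g_k/n_j$. Therefore

$$\frac1{N_j}\sum_k\mathbb EQ_k\le\frac{8\bar g_j}{\mu}.$$

Define the leverage scores $h_u=x_u^\top\big(\sum_{v\in A^+}x_vx_v^\top\big)^\dagger x_u$. They sum to at most $d$, and

$$\langle x_u,\theta^J_k-\theta^j_k\rangle^2\le h_uQ_k .$$

Given $A^+$, each of $z$ and $c_j$ is uniform in it. Since $|\ell_u'|\le1$, Cauchy–Schwarz gives

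$$2g_k\le\mathbb E\sqrt{h_zQ_k}+\mathbb E\sqrt{h_{c_j}Q_k}\le2\sqrt{(d/n_j)\,\mathbb EQ_k}.$$

Also $\mu|x_u|^2\le L$, so $\eta v_k/(2n_j)\le1/(\mu n_j)$. Averaging over the phase,

$$\bar g_j\le\sqrt{\frac{8d\,\bar g_j}{\mu n_j}}+\frac1{\mu n_j}\le\frac{\bar g_j}2+\frac{4d+1}{\mu n_j}.$$

Rearranging proves the claim. ∎

**Claim 2.** *Let $\eta=\sigma=1$. Let $W_{k,z}$, for $k<K$ and $z\in D$, be smooth functions on $\mathbb R^p$ with Hessians between $0$ and $I$. There is a sequence of fixed losses on $\mathbb R^{p+1}$, with Hessians between $0$ and $I$, that has the following properties.*

1. *For common batches and noise, the first $p$ coordinates of the iterates converge in probability to the iterates obtained from the $W_{k,z}$.*
2. *All $g_k$ and $v_k$ converge to the corresponding values.*
3. *A uniform bound on the differences $|W_{k,z}-W_{k,z'}|$ also holds for the fixed losses. Given such a bound, a uniform bound on the gradients of these differences holds up to $o(1)$.*

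*Proof.* We add one coordinate $\omega$ that acts as a clock. Fix a small $\kappa>0$. Choose smooth, compactly supported functions $\chi_k:\mathbb R\to[0,1]$ with disjoint supports, such that $\chi_k=1$ near $1-(1-\kappa)^k$.

Let $\gamma_0:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put $\gamma(x)=\gamma_0\big(\ln(1+|x|^2)/R\big)$ and define

$$\ell\big((x,\omega),z\big)=(1-2\kappa)\sum_k\chi_k(\omega/M)\,\gamma(x)\,W_{k,z}(x)+\frac\kappa2\big(|x|^2+(\omega-M)^2\big).$$

The functions $W_{k,z}$ grow at most quadratically, and their gradients at most linearly. The Hessian terms containing derivatives of $\gamma$ but not of $\chi_k$ are therefore uniformly $O(1/R)$. For fixed $\kappa$ and $R$, the terms containing derivatives of $\chi_k$ are uniformly $O(1/M)$, because $\gamma$ has compact support.

Choose $R\ge1/\kappa$ large, and then $M$ large, so that these terms have total norm at most $\kappa$. The remaining part of the Hessian lies between $\kappa I$ and $(1-\kappa)I$. The full Hessian thus lies between $0$ and $I$.

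Starting from zero, $\omega_k/M$ converges in probability to $1-(1-\kappa)^k$ as $M\to\infty$. Enlarge $M$ so that, with probability at least $1-\kappa$, the function $\chi_k$ equals one near $\omega_k/M$ at every step. On this event, as long as $\ln(1+|x_k|^2)<R$,

$$x_{k+1}=(1-\kappa)x_k-(1-2\kappa)\nabla\overline W_k(x_k)+\xi_k ,$$

where $\overline W_k$ is the batch average. Letting $\kappa\to0$ and inducting on $k$ proves property 1.

Loss differences and their squared gradients are $O((1+|x|)^2)$, uniformly along this sequence. Also $|x_{k+1}|\le O(1+|x_k|)+|\xi_k|$, so all moments are uniformly bounded. Uniform integrability gives property 2.

Property 3 holds because $0\le\gamma\sum_k\chi_k\le1$ and the derivatives of these cutoffs tend to zero uniformly. ∎

The tests in Theorem 3 are bounded continuous functions or half-spaces with Gaussian-null boundaries. By property 1, their advantages converge under this approximation. The three constructions therefore carry over to fixed convex losses.
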